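# Backward Stackelberg Differential Game with Constraints: a Family in Which Equilibrium Exists Only under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Hu and Huang proved that the constrained backward linear-quadratic Stackelberg game has an open-loop equilibrium when the leader's problem is uniformly convex. We construct a family of games, in every dimension, with compact terminal constraint and finite value, in which an equilibrium exists *if and only if* that problem is convex.

In this family the leader's coefficients are constant multiples of the identity and the risk premium is nonzero. Her terminal, diffusion and control weights are positive, and her initial weight is at least her diffusion weight. The follower pays only for effort, the constraint set is centered (for instance, symmetric), and the expectation constraint is slack at zero. A scalar Riccati equation is assumed solvable, which is automatic if the leader has no dynamic control.

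For the nonconvex members, an equilibrium of the same value exists in a larger filtration where the Brownian motion $W$ still represents all martingales. The modulus of the optimal target is a function of $W$, but its conditional mean given $W$ is zero, as in Tanaka's equation. If the constraint set is a regular simplex of dimension at least two, no Brownian filtration carries an equilibrium. In one scalar example, an equilibrium exists exactly when $T\le\ln3-2/3$.

**Key words:** Backward stochastic differential equation, Stackelberg game, terminal perturbation, pointwise constraint, non-existence of equilibrium, Tanaka's equation, spider martingale.

## 1 Introduction

Fix a horizon $T>0$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\mathbb F^W$. In the game of Feng, Hu and Huang [7], a leader and a follower steer the $\mathbb R^n$-valued backward stochastic differential equation (BSDE)
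$$d\mathcal X=[A\mathcal X+B_1u_1+B_2u_2+C\mathcal Z]dt+\mathcal Z\,dW,\qquad \mathcal X(T)=\xi .\tag{1.1}$$
The leader announces the process $u_1$ and the target $\xi$, subject to
$$\xi\in\mathcal K\ \text{ a.s.},\qquad\langle\alpha,\mathbb E\xi\rangle\ge\beta,\tag{1.2}$$
where $\mathcal K$ is closed and convex. The follower then chooses $u_2$. With $G_2=0$, the costs are
$$J_i=\frac12\mathbb E\Big\{\int_0^T\big[\langle Q_i\mathcal X,\mathcal X\rangle+\langle S_i\mathcal Z,\mathcal Z\rangle+\langle R_iu_i,u_i\rangle\big]dt+\langle G_i\xi,\xi\rangle+\langle H_i\mathcal X(0),\mathcal X(0)\rangle\Big\}.$$
Problem **(P)** is to minimize $J_1$ after inserting the follower's best response. An open-loop equilibrium exists precisely when (P) is solvable.

By [7, Proposition 4.3], uniform convexity of (P) implies solvability. By [7, Theorem 4.2], solvability of a convex and finite problem is equivalent to that of a backward-forward system with Karush-Kuhn-Tucker (KKT) conditions. We ask how far the convexity hypothesis can be weakened.

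Without constraints, a nonconvex quadratic cost is unbounded below. With a compact $\mathcal K$ that obstruction can disappear, and one might expect equilibria well beyond convexity. In the family below there are none.

**Terminal perturbation and constrained games.** Backward linear-quadratic (LQ) control with a given target was solved in [13], and we use its decoupling. The target is a decision variable in [3, 11]. Forward Stackelberg games with convex or affine constraints are treated by the maximum principle in [18] and by duality in [9].

**Control without strong optimizers.** A partially observed example is given in [2]. The examples in [14, 16] insert an irregular coefficient, known to admit no strong solution, into the data. In the martingale control problem of [5], the optimal feedback equation has no strong solution. Its weak solution generates a Brownian filtration, however, so an optimal open-loop control still exists. Here the data are constant and linear-quadratic, and the open-loop optimum itself is lost.

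**Non-Brownian filtrations.** Tsirelson [15] showed that Walsh's Brownian motion with three or more rays cannot live in a Brownian filtration. This was extended to spider martingales in [1]. We use that theorem only for the simplex. It says nothing about two rays, so the main result needs a different argument.

The contributions are the following.

- Under (A1)–(A3) below, convexity is necessary and sufficient for an equilibrium. To our knowledge, no such equivalence was known under a compact terminal constraint.
- In the nonconvex case, we prove weak existence, uniqueness of the modulus of the optimal target, and weak convergence to zero of every minimizing sequence of targets.
- For a regular simplex of dimension at least two, additional Brownian motions do not restore existence.

Section 2 states the results, and Section 3 eliminates the dynamic control. Section 4 determines the structure of optimal targets. The theorems are proved in Section 5 and applied in Section 6. Three technical proofs are in the Appendix.

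## 2 Preliminary and main results

We make three assumptions.

**(A1)** The coefficients $A,B_1,C,G_1,H_1,Q_1,S_1,R_1$ equal $a,b,c,g,h,q,s,r$ times $I_n$, respectively. These are real constants with
$$c\neq0,\qquad g,s,r>0,\qquad h\ge s .$$
The matrices $B_2$ and $R_2>0$ are constant, and $Q_2=S_2=H_2=0$.

**(A2)** The set $\mathcal K$ lies in the closed unit ball, $0$ belongs to the convex hull of the unit vectors of $\mathcal K$, and $\beta<0$.

**(A3)** The following equation has a nonnegative solution on $[0,T]$:
$$\Sigma'=2a\Sigma+q\Sigma^2-\frac{b^2}{r}-\frac{c^2\Sigma}{1+s\Sigma},\qquad\Sigma(T)=0.\tag{2.1}$$

Under (A1), the best response is $u_2=0$. Of the standard sign conditions (SA-1) and (SA-2) in [7], only $Q_1\ge0$ is dropped. After scaling, the geometric part of (A2) covers every compact convex $\mathcal K=-\mathcal K\ne\{0\}$, and every regular simplex centered at $0$. Assumption (A3) holds with $\Sigma=0$ when $b=0$, and hence also when $b^2/r$ is small.

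A *basis* is a filtered probability space satisfying the usual conditions, together with a Brownian motion $W$ of its filtration $\mathbb F$. The setting of [7] is the *natural* basis, $\mathbb F=\mathbb F^W$. On a general basis, the leader's state and cost are
$$d\mathcal X=(a\mathcal X+bu_1+c\mathcal Z)dt+\mathcal Z\,dW+d\mathcal N,\qquad\mathcal X(T)=\xi,$$
$$2J_1=\mathbb E\Big\{g|\xi|^2+h|\mathcal X(0)|^2+\int_0^T(q|\mathcal X|^2+s|\mathcal Z|^2+r|u_1|^2)dt+s[\mathcal N](T)\Big\}.$$
Here $\mathcal N$ is a square-integrable martingale, null at $0$ and orthogonal to $W$. The bracket of a vector process is the sum of the brackets of its components. Linear BSDEs of this kind are uniquely solvable, with the usual $L^2$ estimates [6, Section 5.1].

**Theorem 2.1.** *Let (A1)–(A3) hold. On the natural basis, (P) is finite, and it is solvable if and only if it is convex.*

In the convex case the pair $(\xi,u_1)=(0,0)$ is optimal. The substance of the theorem is the converse, which the next result explains.

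**Theorem 2.2.** *Let (A1)–(A3) hold, and suppose that (P) is not convex on the natural basis.*

**(a)** *The value of (P) is the same negative number on every basis. It is attained on a basis on which every martingale is a constant plus a stochastic integral of $W$.*

**(b)** *There is a nonzero functional $\mathsf R_T$ of the Brownian path such that every optimal target, on every basis, satisfies*
$$|\xi|=\mathsf R_T(W),\qquad\mathbb E[\xi\mid W]=0 .$$

**(c)** *For every minimizing sequence on the natural basis, $|\xi_k|\to\mathsf R_T(W)$ in $L^2$, while $\xi_k\to0$ weakly in $L^2$.*

**(d)** *Let $n\ge2$ and let $\mathcal K$ be a regular simplex inscribed in the unit sphere. Then (P) is not solvable on any basis whose filtration is generated by a finite-dimensional Brownian motion.*

On the basis in (a), $\mathcal N=0$ for all controls, so the state equation is exactly (1.1).

## 3 The reduced terminal-perturbation problem

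Assume (A1)–(A3) from now on. Set $\Phi(t)=\exp\int_t^T(a+q\Sigma)du$ and
$$\bar c=\frac{c}{1+s\Sigma},\qquad\bar s=\frac{s\,\Phi^{-2}}{1+s\Sigma},\qquad\gamma=\bar c\,\bar s,\qquad\rho=q\Phi^{-2}-\bar s',$$
$$\kappa=g+s,\qquad\vartheta=\frac{h\,\Phi(0)^{-2}}{1+h\Sigma(0)}-\bar s(0).$$
These functions are smooth, and
$$\kappa>0,\qquad\vartheta\ge0,\qquad\gamma(t)\neq0,\qquad\gamma(T)-\bar c(T)\kappa=-cg\ne0.\tag{3.1}$$

For a target $\xi$ in any dimension $d$, define its *reduced state* and *reduced cost* by
$$dX=\bar cZ\,dt+Z\,dW+dN,\qquad X(T)=\xi,\tag{3.2}$$
$$J(\xi)=\mathbb E\Big\{\kappa|\xi|^2+\int_0^T\big(\rho|X|^2-2\gamma\langle X,Z\rangle\big)dt\Big\}.$$
Here $N$ is orthogonal to $W$. The functional $J$ is a bounded quadratic form on $L^2$.

Let $\Gamma$ be the stochastic exponential of $-\int\bar c\,dW$, and let $\mathbb Q=\Gamma(T)\mathbb P$. Under $\mathbb Q$, the process $\widetilde W=W+\int\bar c\,dt$ is a Brownian motion and $X$ is a martingale.

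**Lemma 3.1.** *On every basis, $\min_{u_1}2J_1(\xi,u_1)=J(\xi)+\vartheta\,\mathbb E|X(0)|^2$, and the minimum is attained.*

Let $v$ be the infimum of $J(\xi)$ over **all bases, all dimensions** and all targets with $|\xi|\le1$. Then $-\infty<v\le0$. A target attaining $v$ will be called a *minimizer*.

**Proposition 3.1.** *On the natural basis there are $\mathcal K$-valued targets $\xi_k$ with $J(\xi_k)\to v$ and $X_k(0)\to0$.*

To pass to limits, let $D=\{jT2^{-m}:m\ge0,\ 0\le j\le2^m\}$. Let $\mathcal C$ be a compact convex subset of a unit ball. A *skeleton* consists of a Brownian motion $W$, a $\mathcal C$-valued process $(x_t)_{t\in D}$, and a filtration $(\mathcal G_t)_{t\in D}$ such that:

- $x_t$ and $W|_{[0,t]}$ are $\mathcal G_t$-measurable;
- the increments of $W$ after $t$ are independent of $\mathcal G_t$;
- $\Gamma x$ is a martingale.

The right-continuous completion of this filtration is a basis. On it, the reduced state of $x_T$ is the right limit of $x$. Conversely, sampling the reduced state of a $\mathcal C$-valued target gives a skeleton. Write $\mathcal P(\mathcal C)$ for the set of laws of skeletons on $C([0,T])\times\mathcal C^D$.

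**Proposition 3.2.** *The set $\mathcal P(\mathcal C)$ is convex and weakly compact. The cost $J(x_T)$ depends only on the law of the skeleton, and it is continuous and affine in that law.*

These three results are proved in the Appendix. Together they give a $\mathcal K$-valued minimizer. Taking $\mathcal K=[-1,1]$ also gives a scalar minimizer.

We shall use the coupling of Yamada and Watanabe [17]. Let $W,W'$ be Brownian motions of a common filtration, possibly equal, and let $P,P'$ be laws of skeletons. Draw $x$ from $P(\cdot\mid W)$ and $x'$ from $P'(\cdot\mid W')$, conditionally independently. The conditional law of each sequence up to time $t$ depends only on its Brownian motion up to time $t$.

Consequently, $(W,x)$ and $(W',x')$ are skeletons for the joint filtration. Indeed, when testing the defining properties of $(W,x)$, any function of the past of $x'$ may be replaced by its conditional mean given $W'$. That mean is known at time $t$ in the original filtration.

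## 4 Structure of minimizers

### 4.1 Optimality conditions

For a minimizer $\xi$, define the continuous adjoint process
$$dp=(\gamma Z-\rho X)dt+(\gamma X-\bar c\,p)dW,\qquad p(0)=0.\tag{4.1}$$
Let $\tau_t^p$ be the first zero of $p$ in $[t,T]$, or $\infty$ if there is none.

**Lemma 4.1.** *Every minimizer has the following properties.*

**(i)** *$p(T)=(\kappa+\mu)\xi$, where $0\le\mu\in L^2$ and $\mu(1-|\xi|)=0$.*

**(ii)** *Almost surely, $X(t)$ is a nonnegative multiple of $p(t)$ for all $t$. In particular, $X$ vanishes wherever $p$ does, and $X(0)=0$.*

**(iii)** *The direction $p/|p|$ is constant on every interval without zeros of $p$.*

**(iv)** *If $\xi$ takes values in a closed set $\mathcal C$, then for each $t<T$ we have $p(t)/|p(t)|\in\mathcal C$ a.s. on $\{p(t)\ne0\}$.*

**Proof.** (i) Let $\zeta$ have reduced state $X^\zeta$. Itô's formula for $\langle p,X^\zeta\rangle$ gives
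$$J(\xi+\zeta)=J(\xi)+2\mathbb E\langle\kappa\xi-p(T),\zeta\rangle+J(\zeta).\tag{4.2}$$
Thus $\xi$ is the projection of $p(T)/\kappa$ onto the unit ball, which is (i).

(ii) For components $i,j$, Itô's formula and (i) give
$$p^i(t)X^j(t)=\mathbb E\Big[(\kappa+\mu)\xi^i\xi^j+\int_t^T(\rho X^iX^j-\gamma Z^iX^j-\gamma X^iZ^j)du\,\Big|\,\mathcal F_t\Big].\tag{4.3}$$
The right side is symmetric in $i,j$. Hence
$$p^iX^j=p^jX^i.\tag{4.4}$$

To determine the sign, we perturb into unused dimensions, as in low-rank semidefinite programming [4]. For $|\zeta|\le1$ and small $\varepsilon$, the target $(\sqrt{1-\varepsilon^2|\zeta|^2}\,\xi,\ \varepsilon\zeta)$ lies in a unit ball. By (4.2), its cost is
$$v+\varepsilon^2\big(J(\zeta)+\mathbb E[\mu|\zeta|^2]\big)+O(\varepsilon^4).$$
Therefore $J(\zeta)+\mathbb E[\mu|\zeta|^2]\ge0$.

This remains true after enlarging the basis by an independent fair sign $\epsilon$ revealed at time $t$. Take $\zeta=\epsilon1_E\xi$ with $E\in\mathcal F_t$. Its reduced state is $\epsilon1_EX1_{[t,T]}$. By (4.3), the inequality becomes $\mathbb E[1_E\langle p(t),X(t)\rangle]\ge0$. By right-continuity, almost surely (4.4) and $\langle p,X\rangle\ge0$ hold at all times.

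It remains to exclude $p=0\ne X$. At time $T$ this follows from (i). For a stopping time $\tau$, let $E=\{\tau<T,\ p(\tau)=0\ne X(\tau)\}$.

On $E$, for small $\delta$, the vector $p(\tau+\delta)$ is a nonnegative multiple of $X(\tau+\delta)$. Hence $\langle p(\tau+\delta),X(\tau)\rangle\ge0$. On the other hand, $\int_\tau^{\tau+\delta}|Z|dt=o(\sqrt\delta)$ by the Cauchy–Schwarz inequality. So on $E$, equation (4.1) gives
$$\frac{\langle p(\tau+\delta),X(\tau)\rangle}{\sqrt\delta}=\gamma(\tau)|X(\tau)|^2\,\frac{W(\tau+\delta)-W(\tau)}{\sqrt\delta}+o_{\mathbb P}(1).$$
Since $\gamma\neq0$, the probability that $E$ occurs and this expression is negative tends to $\mathbb P(E)/2$. Thus $\mathbb P(E)=0$, and optional section proves (ii).

(iii) Taking the bracket of (4.4) with $W$ gives $p^iZ^j=p^jZ^i$ a.e. On $\{p\neq0\}$, both coefficients in (4.1) are therefore scalar multiples of $p$. While $|p|$ stays above a positive level, $p$ is its starting value times a scalar stochastic exponential. Starting at rational times proves (iii).

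(iv) Let $E=\{p(t)\ne0,\ p(t)/|p(t)|\notin\mathcal C\}$. On $[t,T]$, put
$$(\hat X,\hat p)=1_E(X,p)(\cdot\wedge\tau^p_t).$$
By (ii), this pair still satisfies the differential equations in (3.2) and (4.1). On $E\cap\{\tau^p_t=\infty\}$, part (iii) forces $|\xi|<1$, so $\mu=0$. Hence $\hat p(T)=\kappa\hat X(T)$.

On a short interval $[t_1,T]\subset[t,T]$, solve
$$\pi'=k^2/\pi-\rho,\qquad \pi(T)=\kappa,\qquad k:=\gamma-\bar c\pi,$$
with $\pi>0$. Set $w=\hat p-\pi\hat X$ and $z=k\hat X-\bar cw-\pi\hat Z$. Then
$$dw=-\frac k\pi(\bar cw+z)dt+z\,dW-\pi\,d\hat N,\qquad w(T)=0.$$
By uniqueness for this BSDE, $w$, $z$ and $d\hat N$ vanish. Thus $d\hat X=(k/\pi)\hat X\,d\widetilde W$ on $[t_1,T]$.

By (3.1), $k(T)\neq0$. So $\hat X(T)$ is $\hat X(t_1)$ times an independent nondegenerate lognormal variable. Since $\hat X(T)$ is bounded, it vanishes. Hence $\hat X=0$ on $[t,T]$, and $d\hat p=-\bar c\hat p\,dW$ with $\hat p(T)=0$. It follows that $\hat p(t)=0$, that is, $\mathbb P(E)=0$. □

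### 4.2 Uniqueness of the modulus

**Proposition 4.1.** *There is an adapted functional $\mathsf R$ of the Brownian path such that $|X(t)|=\mathsf R_t(W)$ for every minimizer. Moreover $N=0$, so $X$ is continuous.*

**Proof.** Couple two minimizers $\xi,\xi'$ with the same $W$, independently given $W$. The target $(\xi,\xi')/\sqrt2$ is again a minimizer, with adjoint process $(p,p')/\sqrt2$. It takes values in
$$\mathcal C=\{(y,y')/\sqrt2:|y|\le1,\ |y'|\le1\}.$$
Every unit vector of $\mathcal C$ has $|y|=|y'|$. Lemma 4.1(iv) and (ii) therefore give $|p|=|p'|$ and $|X|=|X'|$. At time $T$, use the continuity of $p,p'$ and then (ii).

Conditionally independent variables that are equal are functions of the conditioning variable. Thus $|p|$ and $|X|$ are functions of $W$, common to all minimizers. Being $\mathbb F$-adapted, they are $\mathbb F^W$-adapted.

For rational $t$, Lemma 4.1 shows that $X(\cdot\wedge\tau_t^p)$ on $[t,T]$ is an $\mathcal F_t$-measurable unit vector times $|X|(\cdot\wedge\tau^p_t)$. The latter is a bounded $\mathbb Q$-martingale adapted to $\mathbb F^W$, so it is an integral of $\widetilde W$. Hence $d[N]$ does not charge $\{p\ne0\}$.

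On the predictable set $\{p=0\}$ we have $X=0$. At predictable times $\tau>0$ we have $X(\tau-)=\mathbb E^{\mathbb Q}[X(\tau)\mid\mathcal F_{\tau-}]$. Predictable section therefore shows that $X$ has no jumps on this set. The continuous part of $d[X]$ does not charge $\{X=0\}$, by the occupation formula. Thus $[N]=0$. □

**Lemma 4.2.** *Let $W,W'$ be Brownian motions of one filtration. Let $\tau$ be a stopping time with $\mathsf R_\tau(W)=\mathsf R_\tau(W')$ on $\{\tau\le T\}$. Let $\hat W$ follow $W$ until $\tau$ and the increments of $W'$ afterwards. Then $\mathsf R(\hat W)=\mathsf R(W')$ on $[\tau,T]$.*

**Proof.** Use the coupling to attach scalar minimizers, with states $X,X'$, to $W,W'$. Choose a sign $\epsilon$, known at $\tau$, such that $X(\tau)=\epsilon X'(\tau)$.

Following $X$ until $\tau$ and $\epsilon X'$ afterwards gives a solution of (3.2) driven by $\hat W$. Make the same construction with the roles exchanged. The cost integrand is even in $(X,Z)$, so the two new costs add up to $2v$. Each is at least $v$, so both new targets are minimizers. Now apply Proposition 4.1. □

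### 4.3 The conditional mean of a minimizer

Fix a minimizer and write $R=|X|$. Let $\tau_t$ be the first zero of $R$ in $[t,T]$, and let $\sigma_t$ be its last zero in $[0,t]$. By Lemma 4.1, the direction of $X$ is constant between zeros. Thus $R(\cdot\wedge\tau_t)$ is a $\mathbb Q$-martingale on $[t,T]$.

The next lemma uses the path-switching device of Karlin and McGregor [12]. The idea is that an excursion which started earlier is stochastically larger than one which started later, whatever their directions. This leaves no room for its size to depend on its direction.

**Lemma 4.3.** *Let $t'<t$, let $H$ be bounded and $\mathcal F_{t'}$-measurable, and let $f$ be bounded and Borel. Then*
$$\mathbb E^{\mathbb Q}\big[HX(t)f(R(t))1_{\{\sigma_t\ge t'\}}\big]=0.\tag{4.5}$$

**Proof.** By a monotone class argument, we may take $f$ nondecreasing. We may also assume $R(t)\not\equiv0$. Define the probability
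$$\mathbb Q_t=\frac{R(t)}{\mathbb E^{\mathbb Q}R(t)}\,\mathbb Q,$$
and put
$$\sigma=\sigma_t,\qquad\Theta=H1_{\{\sigma\ge t'\}}\frac{X(t)}{R(t)},\qquad V=\mathbb E^{\mathbb Q_t}[f(R(t))\mid\sigma,\Theta].$$

*Step 1: $\sigma$ has no atoms under $\mathbb Q_t$.* Clearly $\sigma<t$ almost surely under $\mathbb Q_t$. For $u<t$, as $\delta\downarrow0$,
$$\mathbb E^{\mathbb Q}[R(t)1_{\{\sigma=u\}}]\le\mathbb E^{\mathbb Q}[1_{\{R(u)=0\}}R(t\wedge\tau_{u+\delta})]=\mathbb E^{\mathbb Q}[1_{\{R(u)=0\}}R(u+\delta)]\to0 .$$

*Step 2: $V$ is a function of $\sigma$.* Take an independent copy of the basis, marked by stars. Let $\varphi\ge0$ be a bounded function of $(\sigma,\Theta,\sigma^*,\Theta^*)$ that vanishes unless $\sigma<\sigma^*$. We claim that
$$U=\varphi\,R(t)R^*(t)\big(f(R(t))-f(R^*(t))\big)$$
has nonnegative mean under $\mathbb Q\otimes\mathbb Q$.

Take a grid $(t_j)$ of $[0,t]$. There is a variable $\varphi_j\ge0$, known at time $t_j$, such that
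$$U1_{\{t_{j-1}\le\sigma^*<t_j\}}=\varphi_j\,1_{\{RR^*>0\text{ on }[t_j,t]\}}R(t)R^*(t)\big(f(R(t))-f(R^*(t))\big).$$
Indeed, both excursions have already started at $t_j$. Their starting times and directions are then known, and so are $\Theta$ and $\Theta^*$.

Let $\tau$ be the first time from $t_j$ on at which $R=R^*$. Exchanging the increments of $W$ and $W^*$ after $\tau$ preserves their conditional law given the past. By Lemma 4.2, it exchanges $R$ and $R^*$ after $\tau$. On $\{\tau\le t\}$, this reverses the sign of the displayed expression, so that event contributes zero.

On $\{\tau>t\}$, the expression is nonnegative unless $R(t_j)<R^*(t_j)$. As the mesh tends to zero, the relevant grid point tends to $\sigma^*$. Wherever $U\neq0$, we have $R(\sigma^*)>0=R^*(\sigma^*)$. Bounded convergence proves the claim.

The claim says that $V\ge V^*$ on $\{\sigma<\sigma^*\}$, almost surely under $\mathbb Q_t\otimes\mathbb Q_t$. So the support of $(\sigma,V)$ is a nonincreasing subset of the plane. Only countably many of its vertical sections contain more than one point. By Step 1, $V=\bar V(\sigma)$ for a bounded Borel function $\bar V$.

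*Step 3.* The left side of (4.5) now equals $\mathbb E^{\mathbb Q}[HX(t)\bar V(\sigma)1_{\{\sigma\ge t'\}}]$. For $t'\le u\le t$, optional stopping gives
$$\mathbb E^{\mathbb Q}[HX(t)1_{\{\sigma\ge u\}}]=\mathbb E^{\mathbb Q}[H(X(t)-X(t\wedge\tau_u))]=0.$$
A monotone class argument in $\bar V$ finishes the proof. □

**Proposition 4.2.** *Every minimizer satisfies $\mathbb E[\xi\mid W]=0$.*

**Proof.** Fix a deterministic $\phi\in L^2(0,T)$. Set
$$\chi(t,u)=\exp\Big(\mathrm i\int_t^u\phi\,dW\Big),\qquad M_t=\mathbb E^{\mathbb Q}[R(T\wedge\tau_t)\chi(t,T)\mid\mathcal F_t].$$
The variable $M_t$ is a function of $W|_{[0,t]}$, and $|M_t|\le R(t)$. We show that it is a function of $R(t)$ alone.

Take $W,W'$ independent up to time $t$, with equal increments afterwards. By Lemma 4.2, $R$ and $R'=\mathsf R(W')$ coincide from their first meeting in $[t,T]$ onwards. They therefore keep their order on $[t,T]$. So do the two martingales obtained by stopping them at their first zeros.

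The conditional $\mathbb Q$-mean distance between those martingales at time $T$ is thus $|R(t)-R'(t)|$. Hence
$$|M_t-M_t'|\le|R(t)-R'(t)|$$
for two independent copies of $(R(t),M_t)$. The support of this pair is therefore a graph. We may write $M_t=R(t)f_t(R(t))$ with $|f_t|\le1$.

Take a grid $(t_j)$ of $[0,T]$. Conditioning at $t_j$ and applying Lemma 4.3 to real and imaginary parts gives
$$\begin{aligned}&\mathbb E^{\mathbb Q}\big[\xi\,1_{\{t_{j-1}\le\sigma_T<t_j\}}\chi(0,t_{j-1})\chi(t_j,T)\big]\\&\qquad=\mathbb E^{\mathbb Q}\big[\chi(0,t_{j-1})X(t_j)f_{t_j}(R(t_j))1_{\{\sigma_{t_j}\ge t_{j-1}\}}\big]=0 .\end{aligned}$$
Sum over $j$ and let the mesh tend to zero. Since $\max_j|\chi(t_{j-1},t_j)-1|\to0$, we obtain $\mathbb E^{\mathbb Q}[\xi\chi(0,T)]=0$.

These exponentials span a dense subspace of $L^2(\mathcal F^W_T,\mathbb Q)$. Finally, conditioning on $W$ gives the same result under $\mathbb P$ and $\mathbb Q$, because $\Gamma(T)$ is a function of $W$. □

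## 5 Existence and non-existence of equilibrium

We now prove Theorems 2.1 and 2.2.

**Minimizing sequences.** Let $\xi_k$ be $\mathcal K$-valued targets on the natural basis with $J(\xi_k)\to v$. By Proposition 3.2, every subsequence of their skeletons has a further subsequence converging in law to the skeleton of a minimizer.

The law of $W$ is fixed. The convergence therefore extends to bounded test functions that are measurable in $W$ and continuous in the target. Propositions 4.1 and 4.2 give
$$\mathbb E\big||\xi_k|-\mathsf R_T(W)\big|^2\to0,\qquad\xi_k\to0\ \text{ weakly in }L^2.\tag{5.1}$$

**The value.** By Lemma 3.1, the value of (P) is at least $v/2$ on every basis. The targets in Proposition 3.1 are available on every basis. By (5.1) their means tend to zero, so they eventually satisfy (1.2), since $\beta<0$.

Hence the value is always $v/2$. Every optimal target of (P) is a minimizer, and (5.1) applies to every minimizing sequence of (P) on the natural basis.

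**The equivalence.** Suppose that (P) is convex. The quadratic form $J_1$ is then convex on each admissible segment starting at $(0,0)$, and so is nonnegative there. Thus $(0,0)$ is optimal.

If $v=0$, scaling and Lemma 3.1 give $J_1(\xi,u_1)\ge0$ for all bounded $\xi$ and all $u_1$, so (P) is convex. A nonconvex problem therefore has $v<0$.

On the natural basis, an optimal target would satisfy $\xi=\mathbb E[\xi\mid W]=0$, contradicting $J(\xi)=v<0$. This proves Theorem 2.1. Parts (b) and (c) of Theorem 2.2 follow as well, with $\mathsf R_T\not\equiv0$ because $v<0$.

**A basis with martingale representation.** A continuous affine function on a compact convex set attains its minimum at an extreme point. Take such a point $P$ of $\mathcal P(\mathcal K)$, with its canonical basis.

The target $x_T$ is a minimizer. It has mean zero and $X(0)=0$, so it solves (P) together with the control from Lemma 3.1. Since $X$ is continuous, $x_t=\mathbb E^{\mathbb Q}[X(t)\mid\mathcal G_t]=X(t)$ for $t\in D$. Since $N=0$, the process $\Gamma X$ is a stochastic integral of $W$.

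Let $L$ be a mean-zero martingale orthogonal to $W$, with $|L|\le1/2$. Under $(1\pm L(T))P$, the process $W$ remains a Brownian motion and $\Gamma X$ remains a martingale. Both measures belong to $\mathcal P(\mathcal K)$, so extremality gives $L=0$.

The Jacod–Yor criterion [10] says that if every bounded martingale orthogonal to $W$ is a deterministic constant, then every martingale is a constant plus an integral of $W$. This proves (a).

**The simplex.** The only unit vectors in the simplex are its $n+1\ge3$ vertices. For an optimal target, Lemma 4.1 and Proposition 4.1 show that $\Gamma X$ is a continuous martingale, starting at $0$, that stays on the rays through these vertices. It is not identically zero, because $v<0$.

The spider martingale theorem [1], extending [15], says that in a filtration generated by a possibly multidimensional Brownian motion, every such martingale is identically zero. This proves (d). □

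**Remark 5.1.** Take a nonconvex member of the family and choose $\beta$ with $\min_{x\in\mathcal K}\langle\alpha,x\rangle<\beta<0$. All hypotheses of [7, Theorem 4.2] except convexity then hold. The multiplier $\lambda=0$ is a Kuhn-Tucker coefficient, and the zero processes solve the backward-forward and KKT systems. Nevertheless, there is no equilibrium on the natural basis.

**Remark 5.2.** The follower is passive under (A1), so the obstruction lies in the leader's choice of target. Take $\alpha=0$ and form the direct sum with any uniformly convex game from [7]. The costs add, so non-existence persists, although the follower may be active and the expectation constraint may bind in the second block.

## 6 Application

In the market model of [7, Section 6], $n=1$, $a$ is the interest rate, $c$ is the Sharpe ratio, and $b=-1$. The set $\mathcal K=[-1,1]$ limits the terminal position, and $q<0$ rewards interim exposure. Consider
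$$a=0,\qquad c=g=h=s=r=1,\qquad q=-4,\qquad\alpha=1,\qquad\beta=-\tfrac12,$$
with a follower as in (A1).

**Proposition 6.1.** *For $b=0$, this game has an equilibrium on the natural basis if and only if $T\le T_*:=\ln3-2/3$. For $b=-1$ and $T=1/2$, it has finite value and no equilibrium on the natural basis.*

**Proof.** Let $b=0$, and solve
$$P'=4+\frac{P^2}{P+1}=\frac{(P+2)^2}{P+1},\qquad P(T)=1.$$
Backward in time, $P$ reaches $-1$ after time
$$\int_{-1}^1\frac{y+1}{(y+2)^2}\,dy=T_*.$$
For $t\in[0,T]$ with $t>T-T_*$, completing the square gives
$$\mathbb E\Big[\xi^2+\int_t^T(\mathcal Z^2-4\mathcal X^2)du\Big]=P(t)\,\mathbb E[\mathcal X(t)^2]+\mathbb E\int_t^T(P+1)\Big(\mathcal Z+\frac{P\mathcal X}{P+1}\Big)^2du .$$
If $T\le T_*$, let $t\downarrow0$ and add $\mathcal X(0)^2$. This gives $J_1\ge0$, so $(0,0)$ is optimal.

If $T>T_*$, keep $\mathcal X=1$ until time $t$ and use $\mathcal Z=-P\mathcal X/(P+1)$ afterwards. Then $2J_1=1-4t+P(t)$, which is negative for $t$ close to $T-T_*$. Truncating and scaling the target gives an admissible pair of negative cost. So (P) is not convex, and Theorem 2.1 applies.

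For $b=-1$, equation (2.1) gives $0<-\Sigma'\le4\Sigma^2+2$. Its solution therefore exists for a time at least $\pi/(4\sqrt2)>1/2$, so (A3) holds. Since $1/2>T_*$ and $u_1=0$ is allowed, (P) is again nonconvex. □

## Conclusion

Under (A1)–(A3), the uniform convexity hypothesis in the existence result of [7] can be weakened to convexity and no further. Beyond that threshold, the Brownian path determines the size of an optimal target but cannot determine its direction. We have not treated $h<s$, $\beta\ge0$, uncentered constraint sets, or a follower with state costs in the nonconvex block.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

For small $\varepsilon>0$, equation (2.1) with terminal value $\varepsilon$ has a solution $\Sigma_\varepsilon>\Sigma$ on $[0,T]$. Put $P=1/\Sigma_\varepsilon>0$. For $\xi=0$, Itô's formula for $P|\mathcal X|^2$ gives
$$\begin{aligned}2J_1(0,u_1)=\mathbb E\Big\{&(h+P(0))|\mathcal X(0)|^2+\int_0^T(P+s)\,d[\mathcal N]\\&+\int_0^T\Big(r\Big|u_1+\frac{bP\mathcal X}r\Big|^2+(P+s)\Big|\mathcal Z+\frac{cP\mathcal X}{P+s}\Big|^2\Big)dt\Big\}\ge0 .\end{aligned}$$
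Thus $J_1$ is convex in $u_1$.

Following [13], put $\varphi=X/\Phi$ and solve the linear forward equation
$$dY=(-aY+q\mathcal X)dt+(-cY+s\mathcal Z)dW+s\,d\mathcal N,\qquad Y(0)=\frac{h\varphi(0)}{1+h\Sigma(0)},$$
where
$$\mathcal X=\varphi-\Sigma Y,\qquad\mathcal Z=\frac{Z/\Phi+c\Sigma Y}{1+s\Sigma},\qquad d\mathcal N=\frac{dN}{\Phi(1+s\Sigma)}.$$
By (2.1), this triple is the state for $(\xi,\bar u_1)$ with $\bar u_1=bY/r$. Also $Y(0)=h\mathcal X(0)$.

Itô's formula for the product of $Y$ with the state of $(0,u_1)$ shows that the first variation in $u_1$ vanishes. Hence $\bar u_1$ is optimal. Applying Itô's formula to $\langle Y,\mathcal X\rangle$, and then to $\langle Y,\varphi\rangle$, yields
$$\begin{aligned}2J_1(\xi,\bar u_1)&=\mathbb E[g|\xi|^2+\langle Y(T),\xi\rangle]\\&=\mathbb E\Big\{g|\xi|^2+\frac{h|\varphi(0)|^2}{1+h\Sigma(0)}+\int_0^Tq|\varphi|^2dt+\int_0^T\bar s\,d[X]\Big\}.\end{aligned}$$
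It remains to substitute
$$\mathbb E\int_0^T\bar s\,d[X]=\mathbb E\Big\{s|\xi|^2-\bar s(0)|X(0)|^2-\int_0^T(\bar s'|X|^2+2\gamma\langle X,Z\rangle)dt\Big\}.\qquad\square$$

### 7.2 Proof of Proposition 3.1

Take any target with $|\xi|\le1$, on any basis and in any dimension.

*Step 1: construction of a modulus.* Conditioning on $W$ sends $\mathcal F_t$-measurable variables to $\mathcal F^W_t$-measurable ones. Put
$$y=\mathbb E[|X|^2\mid W],\qquad\eta=\mathbb E[\langle X,Z\rangle\mid W],\qquad\Lambda(t)=\mathbb E\big[|X(0)|^2+[X](t)\mid W\big].$$
The integral $\int\langle X_-,dN\rangle$ has zero conditional mean given $W$. Itô's formula therefore gives, for càdlàg versions,
$$y=2\int\eta\,d\widetilde W+\Lambda.$$

Fix $\varepsilon>0$ and put $\theta=\eta/(y+\varepsilon)$. Since $\eta^2\le y\,\mathbb E[|Z|^2\mid W]$, we have $d\Lambda\ge\theta^2(y+\varepsilon)dt$. Let $\mathcal E$ be the stochastic exponential of $\int\theta\,d\widetilde W$. The process $\Psi=(y+\varepsilon)\mathcal E^{-2}$ is nondecreasing, because
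$$d\Psi=\mathcal E^{-2}\big(d\Lambda-\theta^2(y+\varepsilon)dt\big).$$

Let $t_j=jT/m$. Define $\varrho(t)=\mathcal E(t)\sqrt{\Psi(t_j)}$ on $[t_j,t_{j+1})$, with $\varrho(0-)=0$ and $\varrho(T)=\varrho(T-)$. This process jumps only upwards, and $d\varrho=\theta\varrho\,d\widetilde W$ between grid points.

We have $\varrho^2\le y+\varepsilon\le1+\varepsilon$ and $|\theta|\varrho^2\le|\eta|$. Also $\varrho^2\to y+\varepsilon$ a.e. as $m\to\infty$. Define
$$I_m=\mathbb E\Big\{\kappa\varrho(T)^2+\int_0^T(\rho-2\gamma\theta)\varrho^2dt\Big\}.$$
Since $\kappa>0$, dominated convergence gives
$$\limsup_{m\to\infty}I_m\le J(\xi)+O(\varepsilon).\tag{7.1}$$

*Step 2: construction of directions.* We use random resampling in the manner of Gilat [8]. By (A2), there is a finitely supported mean-zero law $\nu$ on the unit vectors of $\mathcal K$.

Choose $e_0,\dots,e_{m-1}$ successively under $\mathbb Q$. Given the past at $t_j$, keep $e_j=e_{j-1}$ with probability $\varrho(t_j-)/\varrho(t_j)$, and otherwise draw $e_j$ from $\nu$. In particular, $e_0$ is drawn from $\nu$. Make each choice using the increment $\widetilde W(t_j+\delta)-\widetilde W(t_j)$, where $0<\delta<T/m$. Then
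$$\Delta_j=\varrho(t_j)e_j-\varrho(t_j-)e_{j-1}$$
is $\mathcal F^W_{t_j+\delta}$-measurable and has zero conditional $\mathbb Q$-mean at $t_j$.

Let $\hat X$ be the $\mathbb Q$-martingale starting at $0$ with the following increments:

- on $[t_j,t_j+\delta]$, those of $\mathbb E^{\mathbb Q}[\Delta_j\mid\mathcal F^W_t]$;
- on $[t_j+\delta,t_{j+1}]$, those of $e_j\int\theta\varrho\,d\widetilde W$.

For $t\in[t_j+\delta,t_{j+1})$, and also for $t=T$ with $j=m-1$, we have
$$\hat X(t)=\varrho(t)e_j-\sum_{i\le j}\big(\varrho(t_i+\delta)-\varrho(t_i)\big)e_i .$$
The sum is bounded and tends to zero as $\delta\downarrow0$.

For fixed $m$, the process $\hat X$ is bounded uniformly in $\delta$. Its integrand $\hat Z$ is therefore bounded in $L^2(dt\otimes\mathbb P)$, and the short intervals contribute $O(\sqrt\delta)$ to the cost. Hence $J(\hat X(T))\to I_m$ and $\hat X(T)-\varrho(T)e_{m-1}\to0$ in $L^2$.

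The target $\varrho(T)e_{m-1}/\sqrt{1+\varepsilon}$ is $\mathcal K$-valued. As $\delta\downarrow0$, its reduced cost tends to $I_m/(1+\varepsilon)$ and its initial state tends to $0$. Now use (7.1), choose $J(\xi)$ close to $v$, and take a diagonal sequence. □

### 7.3 Proof of Proposition 3.2

Tightness follows because the law of $W$ is fixed and $\mathcal C^D$ is compact. In the canonical filtration, the defining properties of a skeleton are linear conditions on the law. They are closed, because $\bar c$ is smooth and so each $\Gamma(t)$ is a continuous function of $W$ with a fixed integrable law. This proves convexity and compactness.

For a dyadic grid of mesh $\delta$, write $\Delta_j$ for the increment over $[t_j,t_{j+1}]$. Set
$$J^\delta=\mathbb E\Big\{\kappa|x_T|^2+\sum_j\big(\rho(t_j)|x_{t_j}|^2\delta-2\gamma(t_j)\langle x_{t_j},\Delta_jx\rangle\Delta_jW\big)\Big\}.$$
This is a continuous affine function of the law. It suffices to show that $J^\delta-J(x_T)=O(\sqrt\delta)$, uniformly over skeletons.

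On the associated basis, let
$$M=X-\int_0^\cdot\bar cZ\,du,\qquad m_t=x_t-\int_0^t\bar cZ\,du=\mathbb E[M(T)\mid\mathcal G_t].$$
The BSDE estimate bounds $M(T)$ and $Z$ in $L^2$, uniformly over skeletons.

For $t_j\le t<t_{j+1}$, we have $\mathcal G_{t_j}\subset\mathcal F_t\subset\mathcal G_{t_{j+1}}$ up to null sets. Hence $\mathbb E|M(t)-m_{t_j}|^2\le\mathbb E|\Delta_jm|^2$. Orthogonality of martingale increments gives
$$\sum_j\mathbb E\int_{t_j}^{t_{j+1}}|X(t)-x_{t_j}|^2dt=O(\delta).$$
Moreover,
$$\mathbb E[\langle x_{t_j},\Delta_jm\rangle\Delta_jW]=\mathbb E\int_{t_j}^{t_{j+1}}\langle x_{t_j},Z\rangle dt,$$
$$\sum_j\mathbb E\Big[|\Delta_jW|\int_{t_j}^{t_{j+1}}|Z|dt\Big]=O(\sqrt\delta).$$
These three relations, the smoothness of $\rho$ and $\gamma$, and the Cauchy–Schwarz inequality give the required bound. □
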